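\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\let\proof\relax
\let\endproof\relax
\let\labelindent\relax
\usepackage{amsmath,amssymb,amsthm,cite,enumitem}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\Vstar}{V^*}
\newcommand{\Qstar}{Q^*}
\newcommand{\hthresh}{\bar{h}}
\newcommand{\pithresh}{\pi_{t,\bar{h}}}

\title{\LARGE \bf A Short Proof of Threshold Optimality for Two-Tier\\ Remote Patient Monitoring without Switching Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the remote patient monitoring (RPM) model of Chandak, Thapa, Bambos and Scheinker. A service chooses between ordinary and intensive monitoring, switching is free, and the costs and transition probabilities of each tier do not depend on the patient's health. With infinitely many health states and cost-free ordinary monitoring, those authors proved that a threshold policy is optimal under two conditions, and conjectured that the second is unnecessary. We give a shorter proof which does not use that condition, and so establish the conjecture. The proof rests on one inequality: the benefit of intensive monitoring at an interior health state is at most the discount factor times the larger of the benefits at its two neighbors. After a check at the top state, the same inequality gives an optimal threshold policy for every finite number of health states and every discount factor in $(0,1)$.
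\end{abstract}

\section{Introduction}

Remote Patient Monitoring (RPM) lets clinicians follow patients outside the clinic \cite{Farias}. Closer monitoring can improve a patient's prospects, but it is also more burdensome, so a service has to decide when it is worthwhile. Chandak, Thapa, Bambos and Scheinker \cite{Tiered} model this decision by a controlled random walk on health states, with an ordinary tier, an intensive tier and a costly critical state.

Their main result \cite[Theorem 2]{Tiered} concerns the regime of infinitely many health states. It shows, under two conditions, that it is optimal to monitor intensively exactly when health is at or below a positive threshold. The first condition says that intensive monitoring is worth its cost somewhere. The second restricts the discount factor, and the authors conjecture that it can be dropped. The restriction persists in later work. The threshold theorem for two-dimensional health states \cite[Theorem 1]{Multi} assumes a small discount factor. So does \cite[Theorem 1]{Safe}, which supports a learning algorithm and is deduced from the theorems of \cite{Tiered}. The proof in \cite{Tiered} is the only earlier one for this model that we know of.

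In this paper we give a simpler proof, which also removes the second condition. We compare two health states by using, at both, the action that is optimal at the healthier one. The monitoring cost cancels, and what remains shows that the benefit of intensive monitoring, while positive, shrinks geometrically as health improves. This yields the threshold form and, when intensive monitoring has positive cost, the finiteness of the threshold.

The tools are classical. Evaluating two minima at the minimizer of one and then taking a supremum is the usual route to contraction and Lipschitz estimates in dynamic programming (see \cite{Bertsekas,Hinderer} for such estimates), and our supremum step is a discrete maximum principle. Monotone policies for controlled random walks and queues have a long history \cite{Serfozo,Stidham,Koole}, although we use no structural theorem from that literature. From \cite{Tiered} we take the identity \eqref{gap} for the difference between the two actions, and the test of when ordinary monitoring is optimal everywhere; both are derived again here. Our contribution is Lemma \ref{lemma:decay}, which replaces the remainder of their argument.

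Section \ref{sec:model} sets up the model. Section \ref{sec:analysis} states the main result and compares the two proofs. Section \ref{sec:finite} treats finitely many health states, and Section \ref{sec:conclusions} describes the limits of the method. The proofs are in the Appendix.

\section{The RPM Service Model}\label{sec:model}

At time $t$ the patient has a {\bf health state} $h_t\in\{0,1,\dots,H\}$. We allow $H=\infty$, in which case every nonnegative integer is a health state. State $0$ is {\bf critical}: on reaching it the patient pays $C_c$ and the service ends. At any other state $h$, the service picks ordinary or intensive monitoring, $a\in\{o,i\}$. The patient pays $C_a$ and moves
\begin{enumerate}[label=\roman*)]
\item to $\min\{h+1,H\}$ with probability $\lambda_a$,
\item to $h-1$ with probability $\mu_a=1-\lambda_a$.
\end{enumerate}
Changing tiers is free throughout this paper, as it is in the theorems of \cite{Tiered}. The tier used in the previous period then affects neither costs nor transitions, so we omit it from the state. We keep the standing assumption of \cite{Tiered}.

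\begin{assumption}\label{ass:basic}
$\lambda_o\le\lambda_i$ and $0\le C_o\le C_i\le C_c$.
\end{assumption}

\subsection{Optimal Monitoring Control}

Fix a discount factor $0<\gamma<1$. Let $T$ be the time at which state $0$ is reached, with $\gamma^T=0$ if $T=\infty$. A policy $\pi$ taking actions $a_t$ has value
$$
V_\pi(h)=\EE\Big[\sum_{t=0}^{T-1}\gamma^tC_{a_t}+\gamma^TC_c\ \Big|\ h_0=h\Big],
$$
and it is optimal if $V_\pi$ equals $\Vstar=\inf_{\pi'} V_{\pi'}$ at every state. For $h\ge1$ put
$$
\Qstar(h,a)=C_a+\gamma\big[\mu_a\Vstar(h-1)+\lambda_a\Vstar(h+1)\big],
$$
where $\Vstar(H+1)$ means $\Vstar(H)$ if $H$ is finite.

We use only the basic facts about discounted problems with bounded costs and finitely many actions \cite[Chapter 1]{Bertsekas}. The function $\Vstar$ is the unique bounded solution of
\begin{equation}\label{dp}
\Vstar(0)=C_c,\quad \Vstar(h)=\min_{a\in\{o,i\}}\Qstar(h,a)\quad(h\ge1).
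\end{equation}
A stationary policy is optimal if and only if it attains every minimum in \eqref{dp}. The value of any stationary policy $\pi$ is the unique bounded solution of the same equations with the action at $h$ fixed to $\pi(h)$.

Define the {\bf benefit} of intensive monitoring at $h\ge1$ by
$$
B(h)=\gamma(\lambda_i-\lambda_o)\big[\Vstar(h-1)-\Vstar(h+1)\big].
$$
Since $\mu_o-\mu_i=\lambda_i-\lambda_o$, we have
\begin{equation}\label{gap}
\Qstar(h,o)-\Qstar(h,i)=B(h)-(C_i-C_o).
\end{equation}
It is therefore optimal to use intensive monitoring exactly where its benefit exceeds its extra cost.

\subsection{Simplified RPM Service}

\begin{definition}\label{def:simple}
The {\bf simplified RPM service} of \cite{Tiered} is the model above with $C_o=0$.
\end{definition}

With or without this simplification, the {\bf threshold policy} $\pithresh$ chooses $i$ at the states $1\le h\le\hthresh$ and $o$ at the states $h>\hthresh$. The value $\hthresh=0$ gives the policy $\pi_o$, which never monitors intensively, and $\hthresh=H$ gives the policy which always does.

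\section{Asymptotic Analysis}\label{sec:analysis}

In this section $H=\infty$, which is the asymptotic regime in which the proofs of \cite{Tiered} are carried out. The structure of the optimal policy comes from the following lemma.

\begin{lemma}\label{lemma:decay}
Let $H=\infty$ and let Assumption \ref{ass:basic} hold. For every $k\ge1$,
\begin{equation}\label{decay}
B(k+1)>0\quad\Longrightarrow\quad B(k+1)\le\gamma B(k).
\end{equation}
\end{lemma}
\begin{proof}
Given in Appendix \ref{app:lemma}.
\end{proof}

To see why this should hold, picture two patients who are two health states apart, receive the same monitoring and make the same moves. Their costs agree until the sicker one becomes critical. Starting both in better health only postpones the difference between them, and a postponed difference is discounted.

Let $\phi$ be the root in $[0,1)$ of
\begin{equation}\label{phi}
\phi=\gamma(\mu_o+\lambda_o\phi^2).
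\end{equation}
There is exactly one, because $\gamma(\mu_o+\lambda_ox^2)-x$ is convex, nonnegative at $x=0$ and negative at $x=1$. For $\lambda_o>0$ it is the constant $\big(1-\sqrt{1-4\lambda_o\mu_o\gamma^2}\big)/(2\lambda_o\gamma)$ of \cite{Tiered}.

\begin{theorem}\label{thm:main}
Consider the simplified RPM service with $H=\infty$, under Assumption \ref{ass:basic} and with any $\gamma\in(0,1)$. There is a threshold $\hthresh\in\{0,1,\dots,\infty\}$ such that:
\begin{enumerate}[label=\alph*)]
\item $\pithresh$ is optimal, and $\hthresh$ is finite if $C_i>0$;
\item $\hthresh\ge1$ if and only if
\begin{equation}\label{cond-a}
\gamma(\lambda_i-\lambda_o)(1-\phi^2)\,C_c>C_i.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
Given in Appendix \ref{app:main}.
\end{proof}

When \eqref{cond-a} fails, this is \cite[Theorem 1]{Tiered}. When \eqref{cond-a} holds, it is \cite[Theorem 2]{Tiered} without that theorem's second condition,
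\begin{equation}\label{cond-b}
\frac{\gamma\mu_o(1+\gamma\mu_o)}{1-\gamma^2\lambda_o\mu_o}\le1,
\end{equation}
as conjectured there. The hypothesis $\lambda_o<1/2$ of \cite{Tiered} is not needed either.

The earlier proof has three parts. It computes the value of $\pi_o$ from the generating function of a hitting time. It shows separately that ordinary monitoring is optimal at all high enough states. Finally it proves
$$
\Vstar(h)+\Vstar(h+1)\le\Vstar(h-1)+\Vstar(h+2)
$$
by bounding both terms on the left with the ordinary action, solving the resulting pair of inequalities, and requiring two coefficients to be at most one. One of these requirements is \eqref{cond-b}. In our proof the first part is a substitution into \eqref{phi}, and Lemma \ref{lemma:decay} does the work of the other two. Its coefficients are $\gamma\mu_a$ and $\gamma\lambda_a$, which sum to $\gamma$, so no condition on the parameters arises.

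\begin{remark}
If $C_i>0$, the optimal action is unique except possibly at $h=\hthresh+1$. Indeed, the proof takes $\hthresh$ so that $B(h)>C_i$ exactly for $h\le\hthresh$, and then \eqref{decay} gives $B(h)\le\gamma C_i<C_i$ for $h\ge\hthresh+2$.
\end{remark}

\begin{remark}
Positivity of $C_i$ is implicit in \cite{Tiered}, whose proof uses $\log(C_i/C_c)$, and finiteness of the threshold can fail without it. Let $C_i=0<C_c$ and $\lambda_o<\lambda_i<1$, and suppose a finite threshold $k$ were optimal. By \eqref{phi} and uniqueness for the policy equations above $k$, we would have $\Vstar(h)=\phi^{h-k}\Vstar(k)$ for $h\ge k$. Also $\Vstar(k)\ge(\gamma\mu_i)^kC_c>0$, since $k$ consecutive downward moves have probability at least $\mu_i^k$. Hence $B(k+1)>0$, and $o$ is not optimal at $k+1$, a contradiction.
\end{remark}

\section{Finite Number of Health States}\label{sec:finite}

For finite $H$, threshold behavior is observed numerically in \cite{Tiered}, and it is stated in \cite[Theorem 1]{Safe} for sufficiently large $H$ and $1/\gamma$. Our argument needs neither restriction, and it allows a cost for ordinary monitoring.

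\begin{theorem}\label{thm:finite}
Under Assumption \ref{ass:basic}, for every finite $H\ge1$ and every $\gamma\in(0,1)$, the model of Section \ref{sec:model} has an optimal policy $\pithresh$ with $0\le\hthresh\le H$.
\end{theorem}
\begin{proof}
Given in Appendix \ref{app:finite}.
\end{proof}

As an illustration, take $\lambda_o=0.2$, $\lambda_i=0.3$, $\gamma=0.9$, $C_o=0$ and $C_i=1$, as in \cite[Figure 2]{Tiered}. The left side of \eqref{cond-b} is about $1.42$, so the earlier threshold theorem does not apply. Theorem \ref{thm:finite} gives an optimal threshold policy for every finite $H$, including the value $H=6$ used there. For $H=\infty$ we have $\phi\approx0.850$, and by Theorem \ref{thm:main} the threshold becomes positive when $C_c$ passes approximately $40.06$. This is consistent with the thresholds $0$ and $3$ reported there for $C_c=20$ and $C_c=60$. We claim the criterion \eqref{cond-a} only for $H=\infty$.

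\section{Conclusions and Extensions}\label{sec:conclusions}

Threshold optimality for the two-tier RPM service without switching costs follows from one comparison of two health states. The argument covers every discount factor in $(0,1)$, with finitely or infinitely many health states.

The comparison relies on an action having the same cost and the same transition probabilities at both states, so it does not cover health-dependent parameters. Nor does it cover positive switching costs, for which the experiments in \cite{Tiered} suggest a policy with two thresholds. It would be interesting to know whether a similar comparison can prove that structure.

\appendices

\section{Proofs}\label{app:proofs}

\subsection{Proof for Lemma \ref{lemma:decay}}\label{app:lemma}

\begin{proof}
Let $h\ge2$ and let $a$ be an optimal action at $h+1$. The same action is available at $h-1\ge1$, so \eqref{dp} gives
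\begin{align*}
&\Vstar(h-1)-\Vstar(h+1)\le\Qstar(h-1,a)-\Qstar(h+1,a)\\
&=\gamma\mu_a\big[\Vstar(h{-}2)-\Vstar(h)\big]+\gamma\lambda_a\big[\Vstar(h)-\Vstar(h{+}2)\big].
\end{align*}
Multiplying by $\gamma(\lambda_i-\lambda_o)\ge0$ and using $\mu_a+\lambda_a=1$, we get
\begin{equation}\label{max}
B(h)\le\gamma\max\{B(h-1),B(h+1)\}.
\end{equation}
Suppose $B(k+1)>0$. Then $M=\sup_{h>k}B(h)$ is positive, and it is finite because $\Vstar$ is bounded. Taking the supremum of \eqref{max} over $h>k$ gives $M\le\max\{\gamma B(k),\gamma M\}$. Since $\gamma M<M$, it follows that $B(k+1)\le M\le\gamma B(k)$.
\end{proof}

\subsection{Proof for Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
a) By \eqref{gap}, it is optimal to choose $i$ on the set $I=\{h\ge1: B(h)>C_i\}$ and $o$ elsewhere. If $k\ge1$ and $k+1\in I$, then Lemma \ref{lemma:decay} gives
$$
0\le C_i<B(k+1)\le\gamma B(k),
$$
so $k\in I$. Hence $I=\{h:1\le h\le\hthresh\}$ for some $\hthresh\in\{0,1,\dots,\infty\}$. Iterating the inequality gives $C_i<\gamma^{h-1}B(1)$ for all $h\in I$, so $\hthresh$ is finite if $C_i>0$.

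b) By \eqref{phi}, the bounded function $V_o(h)=C_c\phi^h$ satisfies $V_o(0)=C_c$ and $V_o(h)=\gamma[\mu_oV_o(h-1)+\lambda_oV_o(h+1)]$ for $h\ge1$. It is therefore the value of $\pi_o$. The benefit computed from $V_o$ in place of $\Vstar$ is
$$
B_o(h)=\gamma(\lambda_i-\lambda_o)(1-\phi^2)\,C_c\,\phi^{h-1},
$$
and \eqref{cond-a} says that $B_o(1)>C_i$.

If $\hthresh=0$, then $\Vstar=V_o$, so $B_o(1)=B(1)\le C_i$ and \eqref{cond-a} fails. Conversely, if \eqref{cond-a} fails, then $B_o(h)\le C_i$ for all $h\ge1$. By the identity \eqref{gap} with $V_o$ in place of $\Vstar$, the function $V_o$ then solves \eqref{dp}. Thus $\Vstar=V_o$ and $I$ is empty.
\end{proof}

\subsection{Proof for Theorem \ref{thm:finite}}\label{app:finite}

\begin{proof}
For $H=1$ both stationary policies are threshold policies, so let $H\ge2$. With the convention $\Vstar(H+1)=\Vstar(H)$, the derivation of \eqref{max} is unchanged for $2\le h\le H-1$. At the top state, let $a$ be optimal at $H$. Then
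\begin{align*}
\Vstar(H-1)-\Vstar(H)&\le\Qstar(H-1,a)-\Qstar(H,a)\\
&=\gamma\mu_a\big[\Vstar(H{-}2)-\Vstar(H{-}1)\big],
\end{align*}
and so $B(H)\le\gamma\mu_a[B(H-1)-B(H)]$. If $B(H)>0$, the last bracket must be positive, and hence $B(H)\le\gamma B(H-1)$. In every case $B(H)\le\gamma\max\{B(H-1),0\}$.

For $1\le k<H$, the number $M=\max_{k<h\le H}B(h)$ therefore satisfies $M\le\gamma\max\{B(k),M,0\}$. If $B(k+1)>0$, then $M>0$, and this forces $M\le\gamma B(k)$. So \eqref{decay} holds for $1\le k<H$. Since $C_i-C_o\ge0$, it follows as before that the set $\{h:B(h)>C_i-C_o\}$ equals $\{h:1\le h\le\hthresh\}$ for some $0\le\hthresh\le H$. By \eqref{gap}, $\pithresh$ is optimal.
\end{proof}

\end{document}
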